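\documentclass[twoside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}\ }{\qed}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\C{{\mathcal C}}
\def\M{{\mathcal M}}
\def\E{{\mathcal E}}
\def\one{{\mathbf 1}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\dist{\mathsf{dist}}

\title{The Resolution Limit of Active Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
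We ask how narrow the gap between classes may be if $M$ unlabeled points in dimension $q$, together with one label per class, are to suffice for classification.
Neighborhood graphs need a gap wider than the spacing $M^{-1/q}$ of the sample.
We show that the true limit can be much smaller, and we determine it.
For class boundaries of smoothness $\gamma\ge1$ and a density with $\beta\ge 1$ square integrable derivatives, the limit is $M^{-\rho}$, where
$$
\rho=\max\left\{\frac{2\beta+1}{4\beta+q},\ \frac{2\beta+1}{4\beta+2(q-1)/\gamma},\ \frac{\gamma}{\gamma+q-1}\right\}.
$$
Above the limit, an algorithm finds the number of classes, makes one query per class, and labels all but a fraction $\delta$ of each class without error.
Below the limit, every method needs on the order of $\delta^{-(q-1)/\gamma}$ queries or more.
The two thresholds agree up to constant factors, except at $\gamma=2-2/q$ and $\gamma=q-1$, where they agree in the exponent.
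In particular, if $\beta>q/2$, then Lipschitz classes at distance $\eta$ can be separated with $o(\eta^{-3})$ unlabeled points in every fixed dimension.
\end{abstract}

\section{Introduction}

This paper determines how close classes can be to one another if one label from each is to be enough for classification.
Section~\ref{sec:question} states the question.
Section~\ref{sec:motivation} explains informally why the spacing of the sample is not the answer.
Section~\ref{sec:limit} describes the answer and the obstacles to proving it.
Section~\ref{sec:prior} compares it with earlier work, and Section~\ref{sec:outline} is a guide to the remaining sections.

\subsection{One label per class}\label{sec:question}

Cloninger and Mhaskar \cite{CM} proposed to treat classification as a problem of signal separation.
The distribution of the data is a sum of measures, one for each class.
If unlabeled data can tell the supports apart, then a single query in each support completes the classification.
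For a measure of dimension $\alpha$, classes at distance $\eta$, and $M$ unlabeled points, their theorems require $\eta\gtrsim(\log M/M)^{1/(2\alpha)}$.
Neighborhood graphs succeed when $\eta\gg(\log M/M)^{1/\alpha}$ \cite{AC}, which is essentially the spacing of the sample.

When $\eta$ is below this spacing, points on opposite sides of the gap are as close as neighbors within a class.
The spacing thus appears to play the role of the Rayleigh limit.
A central question in signal separation is how far the Rayleigh limit can be beaten.
We answer the corresponding question for classes of full dimension, $\alpha=q$.

\subsection{Motivation for our approach}\label{sec:motivation}

The discussion in this subsection is heuristic.
A gap that disconnects no graph still removes mass.
From a cube of side $w\gg\eta$ that it crosses, it removes a fraction of order $\eta/w$.
Such cubes have total volume of order $w$, so the gap contributes an energy (squared $L^2$ norm) of order $\eta^2/w$ at scale $w$.
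A density with $\beta$ derivatives in $L^2$ has energy $O(w^{2\beta})$ at that scale.
Thus no admissible density can imitate the gap once
\be\label{heuristic}
\eta\gg w^{\beta+1/2}.
\ee

It remains to ask how small a scale $w$ the sample can probe.
Energy at scale $w$ can be estimated with error $w^{-q/2}/M$, even if most cubes of side $w$ contain no data.
This allows $w=M^{-2/(4\beta+q)}$.
If the boundaries are smooth, one can instead try all possible boundaries up to accuracy $w$.
There are $\exp(O(w^{-a}))$ of them, with $a=(q-1)/\gamma$, and this allows $w=M^{-1/(2\beta+a)}$.
If the boundaries are very smooth, one can afford to try them all up to accuracy $\eta$ and look into the gap itself.

\subsection{The resolution limit}\label{sec:limit}

We prove that each of these three strategies is optimal in a range of $\gamma$, and that the ranges cover all cases:
\be\label{rhodef}
\rho=\begin{cases}
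(2\beta+1)/(4\beta+q), & 1\le\gamma\le 2-2/q \quad\mbox{(range I)},\\
(2\beta+1)/(4\beta+2a), & 2-2/q<\gamma< q-1 \quad\mbox{(range II)},\\
1/(1+a), & \gamma\ge q-1 \quad\mbox{(range III)}.
\end{cases}
\ee
In each range, $\rho$ is the largest of the three expressions.
Smoothness of the boundary is of no help in range I, and smoothness of the density is of no help in range III.

Most of the work is in the lower bound, where a hypersurface that cuts the data in two has to be hidden.
There are three difficulties.
\begin{enumerate}
\item In ranges I and II the gap is much wider than $M^{-1/2}$. The missing mass then exceeds the sampling error, and has to be put back by a smooth density.
\item Two hypersurfaces typically meet in a set of dimension $q-2$. In a second moment argument, the overlap of two independent gaps is therefore large.
\item Counting intersections does not give the sharp result for $\gamma>1$. We have to arrange that transversal intersections cancel, so that only near tangencies count. The threshold $2-2/q$ is the smoothness at which near tangencies become rare.
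\end{enumerate}

\subsection{Relation to prior work}\label{sec:prior}

The approach of \cite{CM} was extended to compact metric spaces by Mhaskar and O'Dowd \cite{MO}.
Both papers allow singular measures, which we do not treat.
Our model is close to that of Singh, Nowak and Zhu \cite{SNZ}, who use smooth densities on sets with Lipschitz boundaries.
They recover the sets from unlabeled data when the margin exceeds $M^{-1/q}$, up to logarithms.

The closest earlier work on optimality is by Arias-Castro \cite{AC}.
For densities that are only bounded above and below, he shows that clustering with no mistake at all needs a separation of the order of the spacing.
He proves lower bounds with a substantial error rate in dimensions one and two, and leaves higher dimensions open.
Our results show that for $q\ge3$, Lipschitz boundaries and one derivative of the density already move the limit below the spacing by a power of $M$.
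Other minimax results for density based clustering \cite{CDKL,WLR} concern different separation conditions.
Clustering by local tests of homogeneity is developed in \cite{EAS,BS}, with nearly optimal dependence on the depth of a gap.

The exponent in range III is the familiar rate for estimating a support \cite{KT}, and the upper bound there is routine.
In ranges I and II with $q\ge3$, the gap is far narrower than this rate.
Our energy test is a local form of the chi-square test of Ingster \cite{IS}, and scanning over a net of smooth surfaces is in the spirit of \cite{ADH}.

Hiding a path by randomizing it at all scales is the method of Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ}, based on the unpredictable paths of \cite{BPP}; see also \cite{CZ}.
Their problem corresponds to our borderline case $q=2$, $\gamma=1$, where logarithmic factors enter.
We do not determine such factors.
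Our Lemma~\ref{lem:product} is a version of local nondeterminism \cite{Berman}.
To our knowledge, the exponents in ranges I and II, and the construction that proves their optimality, are new.

\subsection{Outline}\label{sec:outline}

Section~\ref{sec:notation} defines the model, and Section~\ref{sec:main} states the theorems.
The algorithm is in Section~\ref{sec:alg}, and Section~\ref{sec:app} translates the results into sample sizes.
All proofs are in Section~\ref{sec:proofs}.

\section{Notation and definitions}\label{sec:notation}

We fix integers $q\ge2$ and $\beta\ge1$, and real numbers $\gamma\ge1$ and $A\ge20$. We write
$$
d=q-1,\qquad a=d/\gamma,
$$
and define $\rho$ by \eqref{rhodef}.
We call $\gamma$ \emph{critical} if $\gamma=2-2/q$ or $\gamma=q-1$.

We work on the torus $\TT^q=\RR^q/\ZZ^q$ with the Euclidean distance.
After rescaling, the upper bounds apply to compactly supported measures on $\RR^q$ as well.
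We write $\BB(x,r)$ for an open ball, $|E|$ for the volume of a set $E$, and $sQ$ for the cube concentric with a cube $Q$ and $s$ times as wide.

If $\gamma=m+s$ with $m$ an integer and $0<s\le1$, then $\|F\|_{C^\gamma}$ is the maximum of the supremum norms of the partial derivatives of order at most $m$ and the $s$-H\"older seminorms of those of order $m$.
Thus $\gamma=1$ means Lipschitz.
We also put
$$
|f|_{\beta,E}^2=\sum_{|\nu|=\beta}\int_E|\partial^\nu f|^2,\qquad |f|_\beta=|f|_{\beta,\TT^q}.
$$

\subsection{Measures}

\noindent\textbf{Constant convention.}
\textit{The letters $c$ and $C$ stand for positive constants that depend only on $q,\beta,\gamma,A$, unless we say otherwise, and that may change from line to line. A subscript, as in $C_\delta$, indicates a further dependence.}

\begin{definition}\label{def:model}
{\rm (a)} A nonempty, open, connected set $\Omega\subseteq\TT^q$ is a \textbf{regular domain} if the following holds for every $x\in\partial\Omega$. There are Cartesian coordinates $(u,z)\in\RR^d\times\RR$ with origin $x$, and a function $F$ on $\RR^d$ with $\|F\|_{C^\gamma}\le A$, such that
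$$
\Omega\cap\BB(x,1/A)=\{z<F(u)\}\cap\BB(x,1/A).
$$
We call this a \textbf{chart} at $x$.

\noindent{\rm (b)} For $\eta>0$, the set $\M(\eta)$ consists of the probability measures $d\mu=p\,dx$ that come with regular domains $\Omega_1,\dots,\Omega_K$, the \textbf{classes}, satisfying the following conditions. The number $K\ge1$ is arbitrary.
\begin{enumerate}
\item (\textbf{Separation}) $\dist(\Omega_j,\Omega_k)\ge\eta$ for $j\ne k$.
\item (\textbf{Smoothness}) $p=f$ on $\bigcup_k\Omega_k$, where $f:\TT^q\to[1/A,A]$ and $|f|_\beta\le A$.
\item (\textbf{Low density remainder}) $p\le1/(2A)$ on $\Gamma=\TT^q\setminus\bigcup_k\Omega_k$.
\end{enumerate}
{\rm (c)} The larger set $\M^+(\eta)$ is defined in the same way, except that each class $\Omega_k$ may have its own function $f_k$ in condition 2.
\end{definition}

\begin{rem}{\rm
The set $\Gamma$ corresponds to the left-over set in the fine structure of \cite{CM}.
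It may contain data, and $p$ need not be smooth on it.
In particular, the support of $\mu$ may be connected.
\qed}
\end{rem}

\subsection{$F$-score}

Following \cite{CM}, the $F$-score of disjoint clusters $\C_1,\C_2,\dots$ is the average, with weights proportional to $\mu(\C_j)$, of the numbers
$$
\max_k\frac{2\mu(\C_j\cap\Omega_k)}{\mu(\C_j)+\mu(\Omega_k)}.
$$
It is at least $1-\delta$ if there are $K$ clusters and
\be\label{goal}
\C_k\subseteq\Omega_k,\qquad \mu(\C_k)\ge(1-\delta)\mu(\Omega_k),\qquad k=1,\dots,K.
\ee

\subsection{Blocks and templates}\label{sec:templates}

Let $R$ be the reciprocal of a large integer.
We divide $\TT^q$ into closed cubes of side $R$, called \emph{blocks}.
For a block $B$, let $B^*$ be the concentric ball of radius $10qAR$.
We call $B$ an \emph{interior block} if $B^*$ lies in a class, and a \emph{boundary block} if $B$ meets the boundary of a class.

A \emph{template} for $B$ is a pair of functions $(u,t)$ on $B^*$.
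Here $(u,z)$ are Cartesian coordinates with origin in $B$, and $t=z-g(u)$ with $\|g\|_{C^\gamma}\le A$ and $g(0)=0$.
For $0<w\le R/4$, the set $\{|u|\le R,\ |t|\le4w\}$ lies in $B^*$.
We fix a finite set $\mathcal T_B(w)$ of templates with
\be\label{entropy}
\log\#\mathcal T_B(w)\le Cw^{-a},
\ee
such that every template $(u_0,t_0)$ is \emph{matched} by some $(u,t)\in\mathcal T_B(w)$, in the sense that
\be\label{match}
|u-u_0|\le w,\qquad|t-t_0|\le w\qquad\mbox{on }B^*.
\ee
To obtain it, take a $cw$-net of coordinate systems, which has at most $Cw^{-C}$ elements, and a $(w/2)$-net of functions $g$ from Proposition~\ref{prop:background}(b).

\section{Main theorems}\label{sec:main}

The first theorem says that one query per class suffices above the limit.

\begin{theorem}\label{theo:upper}
For every $\delta\in(0,1)$ there are $C_\delta$ and $M_\delta$ with the following property.
Let $M\ge M_\delta$, let
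$$
\eta\ge C_\delta M^{-\rho},
$$
and let $x_1,\dots,x_M$ be drawn independently from $\mu\in\M(\eta)$.
With probability at least $1-\delta$, the algorithm of Section~\ref{sec:alg} makes exactly $K$ queries and returns $K$ correctly labeled clusters satisfying \eqref{goal}.
In particular, its $F$-score is then at least $1-\delta$.
The algorithm uses neither $K$ nor $\eta$.
In ranges {\rm I} and {\rm III}, the same holds for all $\mu\in\M^+(\eta)$.
\end{theorem}

The second theorem says that no number of queries independent of the accuracy suffices below the limit.
A \emph{procedure} receives the sample, may use randomness, and may query arbitrary points of $\TT^q$ adaptively.
A query returns the index of the class containing the point, or reports that there is none.
The output is a labeling of $\TT^q$, in which unlabeled points count as errors.

\begin{theorem}\label{theo:lower}
Let $\gamma$ be noncritical.
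There is $c_0>0$ such that for every $\delta\in(0,c_0)$ there are $c_\delta>0$ and $M_\delta$ with the following property.
Let $M\ge M_\delta$ and
$$
0<\eta\le c_\delta M^{-\rho}.
$$
For every procedure that uses $M$ unlabeled points and at most $c_0\delta^{-a}$ queries, there is $\mu\in\M(\eta)$, with $K=2$ and $\mu(\Gamma)=0$, for which the procedure mislabels a set of $\mu$-measure greater than $\delta$ with probability at least $1/2$.

For critical $\gamma$, the same holds with $\rho$ replaced by any larger number.
\end{theorem}

\begin{rem}{\rm
Up to logarithms, $\delta^{-a}$ queries are enough to learn a $C^\gamma$ boundary fragment with no gap and no unlabeled data \cite{CN}.
Below the limit, the unlabeled data therefore bring essentially no saving in the worst case.
\qed}
\end{rem}

Theorem~\ref{theo:lower} follows from a stronger fact: a gap can be hidden near any prescribed surface so that the data look uniform.

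\begin{theorem}\label{theo:hide}
Let $\gamma$ be noncritical and $0<\epsilon\le1/(20q)$.
There is $\theta=\theta_\epsilon>0$ with the following property.
Let $g:\TT^d\to[1/5,3/10]$ be a $C^\infty$ function with $|\nabla g|\le1/2$, let $M$ be large enough depending on $g$ and $\epsilon$, and let $\eta=\theta M^{-\rho}$.
Then there are random functions $F$ on $\TT^d$ and $f$ on $\TT^q$ such that:
\begin{enumerate}
\item Always, $\|F-g\|_{C^\gamma}\le\epsilon$, $1\le f\le3$, $|f|_\beta\le1$, and the restriction $\mu$ of $f\,dx$ to the union of
\be\label{twoclasses}
\Omega_1=\{0<z<F(u)-\eta\},\qquad\Omega_2=\{F(u)+\eta<z<1/2\}
\ee
is a probability measure.
\item The law of $M$ independent points from $\mu$, averaged over $(F,f)$, is within $\epsilon$ in total variation of the law of $M$ independent uniform points in $\TT^d\times(0,1/2)$.
\end{enumerate}
\end{theorem}

\section{Algorithmic considerations}\label{sec:alg}

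The algorithm tests each block for the presence of a class boundary and then connects the blocks that pass.
It has two parameters, the block size $R$ and a threshold $\Theta$.
Both are chosen in Section~\ref{sec:proofs} in terms of $\delta,q,\beta,\gamma,A$.

\subsection{Testing a block}\label{sec:tests}

\noindent\textbf{Range I: the energy test.}
Choose $w$ within a factor $2$ of $M^{-2/(4\beta+q)}$, with $R/w$ an integer, and divide the blocks into cubes $Q$ of side $w$.
Divide each $3Q$ into $(6n_0)^q$ equal \emph{subcubes}, where $n_0$ is a large constant.
Then $2Q$ is a union of subcubes.
In $L^2(3Q)$, let $P_Q$ be the orthogonal projection onto the polynomials of degree less than $\beta$.
Let $S_Q$ be the orthogonal projection onto the functions that are such polynomials on each subcube.
Then $S_Q-P_Q$ is an orthogonal projection of bounded rank.

Given a block $B$, list orthonormal bases of the ranges of $S_Q-P_Q$, for all $Q\subseteq3B$, as $\phi_1,\phi_2,\dots$, each extended by zero.
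Split the sample into two halves, with empirical measures $\hat\mu$ and $\hat\mu'$.
Reject $B$ if
$$
T_B=\sum_i\int\phi_i\,d\hat\mu\int\phi_i\,d\hat\mu'>\Theta w^{2\beta}.
$$

\noindent\textbf{Range II: the contrast test.}
Let $w=M^{-1/(2\beta+a)}$.
Fix a bounded function $\psi$ on $\RR$ that equals $1$ on $[-2,2]$, vanishes outside $[-4,-3]\cup[-2,2]$, and is orthogonal to the polynomials of degree less than $\beta$.
Reject $B$ if, for some $(u,t)\in\mathcal T_B(w)$,
$$
T_{u,t}=\frac1M\sum_{j=1}^M\one\{|u(x_j)|\le R\}\,\psi\big(t(x_j)/w\big)<-\Theta w^{\beta+1/2}.
$$

\noindent\textbf{Range III: the counting test.}
Call a set $E$ \emph{sparse} if it contains fewer than $3M|E|/(4A)$ sample points.
Let $w=\Theta M^{-1/(1+a)}$.
Reject $B$ if the strip $\{|u|\le R,\ 2w<t<3w\}$ is sparse for some $(u,t)\in\mathcal T_B(w)$.

\subsection{Connecting blocks and querying labels}

Let $r_0$ be the constant in Lemma~\ref{lem:geometry}. The algorithm is as follows.
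\begin{enumerate}
\item Keep the blocks that are neither rejected nor sparse.
\item Find the connected components of the union of the kept blocks. The \emph{clusters} are the components that contain a ball of radius $r_0/2$.
\item Query one sample point in each cluster, and give its label to the whole cluster.
\end{enumerate}
In the terminology of \cite{CM}, the points in the clusters are confident and the others are uncertain.

\subsection{Computational complexity}

Each sample point lies in the supports of a bounded number of the $\phi_i$, and only those $\phi_i$ contribute to $T_B$.
For fixed $\delta$, the algorithm with the energy test therefore takes $O(M\log M)$ operations.
The other two tests search a set of exponential size, and we make no claim of efficiency for them.
The energy test remains valid for every $\gamma$, with the exponent of range I.

\section{Applications}\label{sec:app}

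For noncritical $\gamma$ and a fixed small $\delta$, the theorems show that the number of unlabeled points needed to classify with one label per class is of order $\eta^{-1/\rho}$.
For Lipschitz classes in dimension $q\ge3$, each with its own smooth density, this number is of order
$$
\eta^{-2-(q-2)/(2\beta+1)}.
$$
The exponent is smaller than $q$ for every $\beta\ge1$, is smaller than $3$ if $\beta>q/2$, and tends to $2$ as $\beta\to\infty$.

The following table lists exponents of $1/\eta$ in the sample size for $\beta=2$, ignoring logarithms in the earlier results.
The dimensions $10$ and $20$ are those of the hyperspectral examples in \cite{CM}.
The constants depend on $q$, so the table compares rates only.

\begin{center}
\begin{tabular}{c|cc|cc}
$q$ & guarantee in \cite{CM} & neighborhood graphs & optimal, $\gamma=1$ & optimal, $\gamma=3$\\ \hline
$3$ & $6$ & $3$ & $11/5$ & $5/3$\\
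$10$ & $20$ & $10$ & $18/5$ & $14/5$\\
$20$ & $40$ & $20$ & $28/5$ & $62/15$
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:background} lists the standard facts that we use.
Section~\ref{sec:prep} analyzes the tests and prepares the random functions needed for the lower bound.
The theorems are proved in Section~\ref{sec:mainproofs}.

\subsection{Background}\label{sec:background}

Besides the inequalities of Chebyshev, Chernoff and Bernstein, we need the following.

\begin{prop}\label{prop:background}
{\rm (a)} (\textbf{Bramble--Hilbert lemma} \cite{BrS}) Let $Q$ be a cube of side $s$ in dimension at most $q$. The $L^2(Q)$ distance from $f$ to the polynomials of degree less than $\beta$ is at most $Cs^\beta|f|_{\beta,Q}$.

\noindent{\rm (b)} (\textbf{Covering} \cite{KoT}) For $0<s\le1$, the set $\{g:\|g\|_{C^\gamma}\le A,\ g(0)=0\}$ contains an $s$-net, for the supremum norm on the unit ball of $\RR^d$, with at most $\exp(Cs^{-a})$ elements.

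\noindent{\rm (c)} (\textbf{Packing}) For $0<\delta\le c$, there are at least $\exp(c\delta^{-a})$ functions $g:\TT^d\to[1/5,3/10]$ of class $C^\infty$, with $\|g\|_{C^\gamma}\le1$ and $|\nabla g|\le1/2$, whose mutual $L^1$ distances exceed $6\delta$.

\noindent{\rm (d)} (\textbf{Second moment bound}) Let $h\ge-1$ be a uniformly bounded random function on a set $E$ of finite volume, and let $h'$ be an independent copy. Consider the Poisson process on $E$ with constant intensity $n$, and the mixture of the Poisson processes with intensity $n(1+h)$. Their total variation distance is at most
$$
\frac12\left(\EE\exp\Big(n\int_Ehh'\Big)-1\right)^{1/2}.
$$
\end{prop}

Part (c) follows by applying the Varshamov--Gilbert bound \cite{Tsy} to disjoint bumps of width $C\delta^{1/\gamma}$.
Part (d) follows from the Schwarz inequality, because the likelihood ratios $L_h$ satisfy $\EE_0[L_hL_{h'}]=\exp(n\int hh')$ under the constant intensity.

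\subsection{Preparatory results}\label{sec:prep}

For a regular domain $\Omega$, let $\Omega(r)=\{x:\BB(x,r)\subseteq\Omega\}$.

\begin{lemma}\label{lem:geometry}
There is a constant $r_0>0$ such that the following hold for $0<r\le r_0$.

\noindent{\rm (a)} Every point of $\Omega$ is within $Cr$ of $\Omega(r)$.

\noindent{\rm (b)} $|\Omega\setminus\Omega(r)|\le Cr$.

\noindent{\rm (c)} Any two points of $\Omega(r)$ are joined by a path in $\Omega(cr)$.
\end{lemma}

\begin{Proof}
Within distance $c$ of the origin of a chart, the distance from a point of $\Omega$ to the complement is comparable to $F(u)-z$.
Part (a) follows by decreasing $z$ in the chart at a nearest boundary point.
Part (b) follows by covering $\partial\Omega$ with a bounded number of such neighborhoods.

For (c), join the two points by a path in $\Omega$ and apply (a) along it.
This gives a finite sequence in $\Omega(r)$, from one point to the other, with steps of length at most $Cr$.
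If the segment between two consecutive terms lies in $\Omega(r/2)$, we use it.
Otherwise both terms are within $Cr$ of a boundary point.
In the chart at that point, we join them by interpolating $u$ and $F(u)-z$ linearly.
\end{Proof}

By (a), each class contains a ball of radius $r_0$. Hence $K\le C$ and $\mu(\Omega_k)\ge c$.
If $\eta\le c$, then in a chart of any class,
\be\label{layer}
\{|u|\le c,\ 0<z-F(u)<\eta\}\subseteq\Gamma.
\ee
Indeed, these points are outside the class and at distance less than $\eta$ from it.

\begin{lemma}\label{lem:energy}
Let $\mu\in\M^+(\eta)$, $R\le c$, $w\le cR$ and $\eta\le cw$.
With the notation of the energy test, let
$$
e_Q=\|(S_Q-P_Q)p\|_{L^2(3Q)},\qquad\E_B=\sum_{Q\subseteq3B}e_Q^2.
$$
Then $\E_B\le Cw^{2\beta}$ for an interior block, and $\E_B\ge cR^d\eta^2/w-Cw^{2\beta}$ for a boundary block.
\end{lemma}

\begin{Proof}
Let $\varepsilon_Q=\sum_k\|f_k-P_Qf_k\|_{L^2(3Q)}$.
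By Proposition~\ref{prop:background}(a), $\sum_Q\varepsilon_Q^2\le Cw^{2\beta}$.
If $3Q$ lies in a class, then $e_Q\le\varepsilon_Q$. This proves the first assertion.

Now suppose that $Q$ meets the boundary of a class, say $\Omega_1$.
Let $\Omega_k$ be any class that meets $2Q$; in particular, $k=1$ is allowed.
If $n_0$ is large, Lemma~\ref{lem:geometry}(a) shows that $\Omega_k$ contains a subcube $I$ of $3Q$.
On $I$ we have $S_Qp=S_Qf_k$, and hence $\|P_Qp-P_Qf_k\|_{L^2(I)}\le e_Q+\varepsilon_Q$.
The norms of $L^2(I)$ and $L^2(3Q)$ are equivalent on polynomials of degree less than $\beta$, with constants independent of $w$. Therefore
\be\label{allclose}
\|P_Qp-f_k\|_{L^2(3Q)}\le C(e_Q+\varepsilon_Q)\qquad\mbox{whenever }\Omega_k\cap2Q\ne\emptyset.
\ee
Since $2Q$ is a union of subcubes, $\int_{2Q}p=\int_{2Q}S_Qp$. Thus
$$
\int_{\Gamma\cap2Q}(f_1-p)=\int_{2Q}(P_Qp-S_Qp)-\int_{\Gamma\cap2Q}(P_Qp-f_1)-\sum_k\int_{\Omega_k\cap2Q}(P_Qp-f_k).
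$$
By \eqref{allclose}, the right side is at most $Cw^{q/2}(e_Q+\varepsilon_Q)$.
Since $f_1-p\ge1/(2A)$ on $\Gamma$, the left side is at least $c\eta w^d$ by \eqref{layer}.
So $e_Q^2\ge c\eta^2w^{q-2}-\varepsilon_Q^2$.

If $B$ meets $\partial\Omega_1$, then $3B$ contains the graph of a chart over a ball of radius $cR$.
This graph meets at least $c(R/w)^d$ cubes $Q$. Summing over them completes the proof.
\end{Proof}

\begin{lemma}\label{lem:tests}
For $R\le c$ and $\delta\in(0,1)$, there are $\Theta$ and $C_{R,\delta}$ with the following property.
Let $M$ be large enough depending on $R$ and $\delta$, and let $\eta\ge C_{R,\delta}M^{-\rho}$.
Let $\mu\in\M(\eta)$, or $\mu\in\M^+(\eta)$ in ranges {\rm I} and {\rm III}.
Then with probability at least $1-\delta/2$, the test rejects every boundary block and no interior block.
\end{lemma}

\begin{Proof}
The models shrink as $\eta$ grows, so we may assume $\eta=C_{R,\delta}M^{-\rho}$.
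In ranges I and II, $M^{-\rho}$ is comparable to $w^{\beta+1/2}$, and hence $\eta/w\to0$.

\emph{Range I.}
There are at most $Cw^{-q}$ functions $\phi_i$, and $\|\sum_ic_i\phi_i\|_2^2\le3^q\sum_ic_i^2$.
Since $p\le A$, the vector $(\int\phi_i\,d\hat\mu)_i$ has a covariance matrix of norm at most $C/M$.
The same holds for $\hat\mu'$, which is independent of $\hat\mu$.
The common mean of the two vectors has squared length $\E_B$.
Hence $\EE T_B=\E_B$, and
$$
\mathsf{Var}(T_B)\le C\left(\frac{\E_B}M+\frac{w^{-q}}{M^2}\right)\le C\big(\E_Bw^{2\beta}+w^{4\beta}\big).
$$
Choose $\Theta$ large, and then $C_{R,\delta}$ large.
By Lemma~\ref{lem:energy}, $\E_B\le\Theta w^{2\beta}/2$ for interior blocks and $\E_B\ge2\Theta w^{2\beta}$ for boundary blocks.
By the Chebyshev inequality, the test fails on any one such block with probability at most $C/\Theta$.
It suffices to take $\Theta=CR^{-q}/\delta$.

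\emph{Range II.}
We have
\be\label{contrastmean}
\EE T_{u,t}=\int_{|u|\le R}\psi(t/w)f\,dx-\int_{\Gamma\cap\{|u|\le R\}}\psi(t/w)(f-p)\,dx.
\ee
Fix $u$, and apply Proposition~\ref{prop:background}(a) on the segment $|t|\le4w$.
The vanishing moments of $\psi$ show that $|\int\psi(t/w)f\,dz|$ is at most $Cw^{\beta+1/2}$ times the $L^2$ norm of $\partial_z^\beta f$ on this segment.
Integrating in $u$, we bound the first term of \eqref{contrastmean} by $Cw^{\beta+1/2}$ in absolute value.

For an interior block, the second term vanishes.
For a boundary block, take the chart of a class at a boundary point in $B$, regard it as a template $(u_0,t_0)$, and let $(u,t)$ match it.
By \eqref{match}, the set $\{|u|\le R,\ -4w\le t\le-3w\}$ lies in that class.
The set $\{|u|\le R,\ |t|\le2w\}$ contains $\{|u_0|\le R/2,\ 0<t_0<\eta\}$, which lies in $\Gamma$ by \eqref{layer}.
Hence $\EE T_{u,t}\le Cw^{\beta+1/2}-cR^d\eta$.

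The summands of $T_{u,t}$ are bounded and have variance at most $Cw$.
For large $M$, the Bernstein inequality gives
$$
\mathsf{Prob}\left(|T_{u,t}-\EE T_{u,t}|>\tfrac12\Theta w^{\beta+1/2}\right)\le2\exp(-c\Theta^2Mw^{2\beta})=2\exp(-c\Theta^2w^{-a}).
$$
By \eqref{entropy}, if $\Theta$ is large then the sum of these probabilities over all blocks and templates tends to $0$.
The claim follows on taking $C_{R,\delta}=C\Theta R^{-d}$.

\emph{Range III.}
Take $C_{R,\delta}=4\Theta$, so that $\eta=4w$.
For an interior block, $p\ge1/A$ on every strip.
For a boundary block, the strip of a matching template lies in $\Gamma$, where $p\le1/(2A)$.
By the Chernoff bounds, any one of these strips is misjudged with probability at most $\exp(-cMR^dw)=\exp(-cR^d\Theta^{1+a}w^{-a})$.
We conclude by \eqref{entropy} as before.
\end{Proof}

We turn to the tools for the lower bound.
Fix a $C^\infty$ function $\chi\ge0$ with compact support in $(-1,1)^d$ such that $\sum_{j\in\ZZ^d}\chi(y-j)=1$.

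\begin{lemma}\label{lem:layers}
For each $k\ge2$, there are random $C^\infty$ functions $Y_k$ and $U_k$ on $\TT^d$ with the following properties.

\noindent{\rm (a)} Their derivatives of order $i\ge0$ are always bounded by $C_i2^{ki}$.

\noindent{\rm (b)} They are built from independent variables attached to the points of the grid $2^{-k}\ZZ^d/\ZZ^d$. Their values and derivatives at $u$ depend only on the variables at $\ell^\infty$ distance less than $2^{-k}$ from $u$.

\noindent{\rm (c)} For every $u$, the vector $(Y_k(u),2^{-k}\nabla Y_k(u))$ has a density on $\RR^{1+d}$ bounded by $C$.

\noindent{\rm (d)} For every $u$, the variable $U_k(u)$ is uniform on $[0,1]$.
\end{lemma}

\begin{Proof}
Take $\xi_j\in\RR$ and $\zeta_j\in\RR^d$, indexed by $j\in\ZZ^d$ modulo $2^k$, with all coordinates independent and having a fixed $C^\infty$ density of compact support.
With $y=2^ku$, put
$$
Y_k(u)=\sum_{j\in\ZZ^d}\chi(y-j)\big(\xi_j+\zeta_j\cdot(y-j)\big).
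$$
The indices that contribute at a given $y$ are distinct modulo $2^k$, and one of them has $\chi(y-j)\ge2^{-d}$.
For this $j$, the affine map from $(\xi_j,\zeta_j)$ to $(Y_k,2^{-k}\nabla Y_k)$ has determinant $\chi(y-j)^{d+1}$. This proves (c).

The distribution function $\Phi(y,s)=\mathsf{Prob}(Y_k(u)\le s)$ is periodic in $y$ and does not depend on $k$.
Integrating first in $\xi_j$ shows that it is $C^\infty$ in $(y,s)$.
Put $U_k(u)=\Phi(2^ku,Y_k(u))$. Then (d) holds, and (a) and (b) are clear for both functions.
\end{Proof}

\begin{lemma}\label{lem:product}
Let $Z$ be the sum of a deterministic function and independent random functions $Z_k:\TT^d\to\RR^m$.
Assume that each $Z_k(u)$ has a density bounded by $D_k$, and is independent of the family $\{Z_k(u'):|u'-u|\ge C2^{-k}\}$.
Let $\omega\ge0$ be bounded and integrable on $\RR^m$.
For points $u_1,\dots,u_n$, put $r_1=\infty$ and $r_i=\min_{j<i}|u_i-u_j|$. Then
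$$
\EE\prod_{i=1}^n\omega(Z(u_i))\le\prod_{i=1}^n\min\Big(\|\omega\|_\infty,\ \|\omega\|_1\inf\{D_k:C2^{-k}\le r_i\}\Big).
$$
\end{lemma}

\begin{Proof}
The last factor on the left is at most $\|\omega\|_\infty$.
If $C2^{-k}\le r_n$, then $Z_k(u_n)$ is independent of the collection $Z(u_1),\dots,Z(u_{n-1})$, $Z(u_n)-Z_k(u_n)$.
Integrating in $Z_k(u_n)$ replaces the last factor by at most $D_k\|\omega\|_1$.
Now use induction on $n$.
\end{Proof}

\subsection{Proofs of the main theorems}\label{sec:mainproofs}

\noindent\textsc{Proof of Theorem~\ref{theo:upper}.}
By Lemma~\ref{lem:geometry}(b), there is $r\le r_0/2$, depending on $\delta$, such that $\mu(\Omega_k(r))\ge(1-\delta)\mu(\Omega_k)$ for all $k$.
With $c$ as in Lemma~\ref{lem:geometry}(c), choose $R$ so small that every block meeting $\Omega_k(cr)$ is an interior block.
Apply Lemma~\ref{lem:tests}.
For large $M$, the Chernoff bounds show that with probability at least $1-\delta/2$, every block inside $\Gamma$ is sparse and no block inside a class is sparse.
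We work on the event that these conclusions and those of Lemma~\ref{lem:tests} hold.

A kept block meets no class boundary and does not lie in $\Gamma$, so it lies in a class.
Hence each component lies in a single class.
All interior blocks are kept.
By Lemma~\ref{lem:geometry}(c), $\Omega_k(r)$ therefore lies in one component $\C_k$.
This component contains the ball of radius $r_0/2$ about any point of $\Omega_k(r_0)$.
No other component in $\Omega_k$ contains a ball of that radius, because its center would belong to $\Omega_k(r)$.
So the clusters are exactly $\C_1,\dots,\C_K$, and \eqref{goal} holds.
\qed

\noindent\textsc{Proof of Theorem~\ref{theo:hide}.}
We construct a random function $F$ and a random smooth function $f_0$ that tends to $1$ uniformly as $M\to\infty$.
On the slab $\TT^d\times(0,1/2)$, put
$$
1+h=f_0\,\one\{|z-F(u)|>\eta\},\qquad f=f_0\Big/\int(1+h).
$$
The integral tends to $1/2$, so $1\le f\le3$ for large $M$.
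Throughout the proof, a prime denotes an independent copy.

\medskip
\noindent\textbf{Step 1: reduction to an exponential moment.}
For the second assertion of the theorem, it suffices to prove
\be\label{target}
\EE\exp\Big(4M\int hh'\Big)\le1+\epsilon^2.
\ee
Indeed, by Proposition~\ref{prop:background}(d), the Poisson process with intensity $4M$ on the slab is then within $\epsilon/2$ of the mixture with intensity $4M(1+h)$.
Each of these processes has at least $M$ points with probability $1-o(1)$.
Selecting $M$ of the points in random order produces the two samples in the theorem.

\medskip
\noindent\textbf{Step 2: the random surface.}
Since $\gamma$ is noncritical, we have $d\ge2$ and $\gamma<d$ in ranges I and II.
We choose a width $w$ and an exponent $b$, and define $\kappa$, as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
range & $w$ & $b$ & $\kappa$\\ \hline
I & $M^{-2/(4\beta+q)}$ & $\gamma<b<2-2/q$ & $bq-d$\\
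II & $M^{-1/(2\beta+a)}$ & $2-2/q<b<\min(\gamma,2)$ & $bq-d$\\
III & $\eta$ & $d<b<\gamma$ & $b$
\end{tabular}
\end{center}
Then $\kappa<d$ in range I, and $\kappa>d$ in ranges II and III.
In ranges I and II we have $\eta=\theta w^{\beta+1/2}$, and we also fix a noninteger $b_1$ with
\be\label{b1}
\max\big(\gamma,(d+1)/2\big)<b_1<d.
\ee
The exponents $b$ and $b_1$ depend only on $q$ and $\gamma$.

For a horizontal scale $\ell=2^{-J}$, define
$$
G=g+w\sum_{k=2}^J2^{b(J-k)}Y_k,\qquad H=\sum_{k\ge J}2^{-b_1(k-J)}U_k,\qquad F=G+wH,
$$
with all the summands independent. In range III we put $H=0$.
Note that $0\le H\le2$.
By Lemma~\ref{lem:layers}(a), the $C^\gamma$ norms of the summands of $F-g$ add up to at most $Cw\ell^{-\max(b,\gamma)}$.
We take the largest $J$ for which this bound is at most $\epsilon$.
Then $\|F-g\|_{C^\gamma}\le\epsilon$.

From now on, constants may depend on $\epsilon$, but not on $\theta$, $g$ or $M$.
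Thus $\ell^{\max(b,\gamma)}$ is comparable to $w$, and $w\le\ell\to0$ for large $M$.

\medskip
\noindent\textbf{Step 3: near contacts of the coarse surfaces.}
In range III let $Z=(G-G')/w$. In ranges I and II let
$$
Z=\left(\frac{G-G'}w,\ \frac{\ell\,\nabla(G-G')}w\right).
$$
Condition on $G'$.
The $k$-th summand of $Z$ scales $Y_k$ by $2^{b(J-k)}$, and scales $2^{-k}\nabla Y_k$ by $2^{(b-1)(J-k)}$.
Since $b+(b-1)d=bq-d$, Lemma~\ref{lem:layers}(c) shows that Lemma~\ref{lem:product} applies with $D_k=C2^{-\kappa(J-k)}$ in all three ranges.
For a fixed bounded integrable $\omega\ge0$, it gives
$$
\EE\prod_{i=1}^n\omega(Z(u_i))\le C^n\ell^\kappa\prod_{i=2}^n(1+r_i/\ell)^{-\kappa}.
$$

Let $\nu$ be either $\ell^{-d}$ times Lebesgue measure on $\TT^d$, or counting measure on the grid $\ell\ZZ^d/\ZZ^d$. Put
$$
\Lambda=\int\omega(Z)\,d\nu,\qquad N=\max(1,\ell^{\kappa-d}).
$$
Since $\kappa\ne d$, we have $\int(1+|u-u'|/\ell)^{-\kappa}d\nu(u)\le CN$ for every $u'$.
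So the integral in $u_i$ of the $i$-th factor is at most $CiN$.
The total mass of $\nu$ is $\ell^{-d}$.
Integrating in the order $u_n,\dots,u_1$, we obtain $\EE\Lambda^n\le(CN)^nn!$. Hence
\be\label{coarse}
\EE e^{s\Lambda}\le1+CsN\qquad\mbox{if }0\le sN\le c.
\ee

\medskip
\noindent\textbf{Step 4: range III.}
Take $f_0=1$, so that $-h$ is the indicator of the gap.
With $\omega=\one_{[-2,2]}$ and the first choice of $\nu$,
$$
4M\int hh'\le8M\eta\,\big|\{|G-G'|\le2\eta\}\big|=8M\eta\ell^d\Lambda\le C\theta^{1+a}\Lambda.
$$
Here $N=1$, so \eqref{coarse} gives \eqref{target} for small $\theta$.
The remaining steps concern ranges I and II.

\medskip
\noindent\textbf{Step 5: putting back the missing mass.}
Let $\tau=\eta/w$, which tends to $0$, and use the vertical coordinate $t=(z-G(u))/w$.
The gap is the set $\{|t-H(u)|\le\tau\}$.

By Lemma~\ref{lem:layers}(d), the law of $H(u)$ does not depend on $u$.
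It is an infinite convolution of uniform laws.
Its characteristic function therefore decays faster than any power, and it has a $C^\infty$ density. Put
$$
m(t)=\mathsf{Prob}(|t-H(u)|\le\tau),\qquad V(t)=\frac1{1-m(t)},\qquad\sigma_v(t)=V(t)\,\one\{|t-v|\le\tau\}.
$$
The function $V-1$ is supported in $[-1,3]$, and it is $O(\tau)$ together with each of its derivatives.
The choice of $V$ gives
\be\label{meanidentity}
\EE\sigma_{H(u)}=Vm=V-1.
\ee

Let $\widetilde H$ be the sum of those terms of $H$ for which $2^{-k}\ge w$. Its law at $u$ is also independent of $u$, and
\be\label{truncation}
|H-\widetilde H|\le C(w/\ell)^{b_1}.
\ee
Fix $\varphi\in C_c^\infty(5,6)$ with $\int\varphi=1$ and $\int t^i\varphi(t)\,dt=0$ for $1\le i\le d$.
With convolution in the variable $t$, define
$$
f_0=V+\varphi*\big(\sigma_{\widetilde H(u)}-\EE\sigma_{\widetilde H(u)}\big).
$$
The term $V$ restores the missing mass on average. The second term will make transversal intersections cancel.
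It is supported in $4\le t\le9$, away from the gap, so $1+h=f_0-\sigma_H$. By \eqref{meanidentity},
\be\label{hformula}
h=-\big(\sigma_H-\EE\sigma_H\big)+\varphi*\big(\sigma_{\widetilde H}-\EE\sigma_{\widetilde H}\big).
\ee
In particular, $\EE[h\mid G]=0$ at every point.

We check the smoothness of $f_0$. We have
\be\label{convolution}
\varphi*\sigma_v(t)=\int_{-\tau}^\tau V(v+s)\varphi(t-v-s)\,ds.
\ee
Thus $f_0-1$ is a smooth function of $(t,\widetilde H)$, supported in $|t|\le9$, and it is $O(\tau)$ together with each of its derivatives in these two variables.
The summands of $G-g$ and $w\widetilde H$ have scales $2^{-k}\ge w$, and the bounds for their gradients have a bounded sum.
Hence, for large $M$, the derivatives of $t$ and $\widetilde H$ of order $i$, $1\le i\le\beta$, with respect to $(u,z)$ are at most $Cw^{-i}$.
The set $\{|t|\le9\}$ has volume $18w$. Therefore
$$
|f_0|_\beta\le C\tau w^{-\beta}w^{1/2}=C\theta.
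$$
For small $\theta$, this completes the proof of the first assertion of the theorem.

\medskip
\noindent\textbf{Step 6: the overlap above one cell.}
For $j\in\ZZ^d$ modulo $2^J$, write $u=\ell(j+y)$ and put
$$
X_j=\tau^{-2}\iint\chi(y)\,h\,h'\,dt\,dy,\qquad\lambda=\frac{4M\eta^2\ell^d}w.
$$
Then $4M\int hh'=\lambda\sum_jX_j$.
In this step we condition on $G$ and $G'$, so that $\EE X_j=0$.

Let $D(y)=(G-G')(u)/w$ and $P=|\nabla_yD(0)|$.
The vertical coordinate belonging to $h'$ is $t+D(y)$.
Since $b<2$, each derivative of $D$ of order at least $2$ is bounded by a constant.
Since $|\nabla(G-G')|\le C$, we have $P\le C\ell/w$.
We need three facts.

\smallskip
\emph{(i) $X_j=0$ unless $|D(0)|\le C(1+P)$.}
Indeed, $hh'$ vanishes where $|D(y)|>18$.

\smallskip
\emph{(ii) $\EE|X_j|^n\le C^nn!$ for all $n\ge1$.}
We have $|h|\le2\cdot\one\{|t-H|\le\tau\}+C\tau\one\{|t|\le9\}$, and similarly for $h'$. Hence $|X_j|\le C(1+W)$, where
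$$
W=\tau^{-1}\int_{(-1,1)^d}\one\{|D+H-H'|\le2\tau\}\,dy.
$$
Condition on $H'$ as well.
Apply Lemma~\ref{lem:product} to $D+H-H'$ and the function $\tau^{-1}\one_{[-2\tau,2\tau]}$, whose integral is $4$, with $D_k=2^{b_1(k-J)}$ for $k\ge J$.
The $i$-th factor is at most $C\max(1,\ell/r_i)^{b_1}$.
Since $b_1<d$, its integral in $y_i$ is at most $Ci$.
Thus $\EE W^n\le C^nn!$.

\smallskip
\emph{(iii) If $P$ exceeds a large constant, then always $|X_j|\le CP^{-b_1}$.}
Let $\mathsf k=\delta_0-\varphi$, where $\delta_0$ is the unit mass at $0$.
This measure annihilates the polynomials of degree at most $d$.
Replacing $\widetilde H$ by $H$ in \eqref{hformula} turns $h$ into $-\mathsf k*(\sigma_H-\EE\sigma_H)$.
By \eqref{truncation} and \eqref{convolution}, this changes $h$ by at most $C\tau(w/\ell)^{b_1}\le C\tau P^{-b_1}$ at every point.
Both versions of $h$ have norm $O(\tau)$ in $L^1(dt)$.
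Making the replacement in both $h$ and $h'$ therefore changes $X_j$ by at most $CP^{-b_1}$.

Call a \emph{sheet} a point mass in the variable $t$, placed at $t=S(y)$ with weight $E(y)$, where $S$ and $E$ have $C^{b_1}$ norms at most $C$.
As a function of $y$, $H$ has bounded $C^{b_1}$ norm, by Lemma~\ref{lem:layers}(a) and because $b_1$ is not an integer.
Each of $\tau^{-1}\sigma_H$ and $\tau^{-1}\EE\sigma_H$ is an integral of sheets against a measure of bounded mass:
\begin{itemize}
\item for the first, take $S=H+s$, $E=V(H+s)$, and the measure $\tau^{-1}ds$ on $[-\tau,\tau]$;
\item for the second, take $S=s$, $E=\tau^{-1}(V(s)-1)$, and the measure $ds$ on $[-1,3]$.
\end{itemize}
Consider one sheet $(S,E)$ from $h$ and one sheet $(S',E')$ from $h'$.
Let $L$ be the density of the image of $\chi EE'\,dy$ under the map $\Psi=D+S-S'$.

On the ball $|y|\le2\sqrt d$, the function $(\Psi-\Psi(0))/P$ has bounded $C^{b_1}$ norm.
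If $P$ is large, its derivative in the direction of $\nabla D(0)$ is at least $1/2$ there.
We use this function as the variable on each line in that direction.
The inverse functions have bounded $C^{b_1}$ norms, and their derivatives have bounded $C^{b_1-1}$ norms.
Integrating over the lines shows that $L$ exists and has the form
$$
L(v)=P^{-1}L_1\big((v-\Psi(0))/P\big),\qquad\|L_1\|_{C^{b_1-1}}\le C.
$$

By Fubini's theorem and the same change of variables, this pair of sheets contributes $\int L\,d\mathsf k_2$ to $X_j$, up to sign, where $\mathsf k_2$ is the convolution of $\mathsf k$ with its reflection.
The measure $\mathsf k_2$ is fixed, finite and compactly supported, and it annihilates the polynomials of degree at most $d$.
Subtracting from $L$ its Taylor polynomial at $0$ gives
$$
\Big|\int L\,d\mathsf k_2\Big|\le CP^{-1}P^{-(b_1-1)}=CP^{-b_1}.
$$
Integration over the pairs of sheets proves (iii).

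\smallskip
For $(v,\xi)\in\RR\times\RR^d$, now put
$$
\omega(v,\xi)=(1+|\xi|)^{-2b_1}\,\one\{|v|\le C(1+|\xi|)\},
$$
with $C$ as in (i).
This function is integrable, because $2b_1-1>d$ by \eqref{b1}.
Let $\omega_j=\omega(Z(\ell j))$, and note that $Z(\ell j)=(D(0),\nabla_yD(0))$.
Facts (i)--(iii) give $\EE|X_j|^n\le(C\sqrt{\omega_j})^nn!$.
Since $\EE X_j=0$ and $\omega_j\le1$, the exponential series yields
\be\label{cell}
\EE\big[e^{sX_j}\mid G,G'\big]\le\exp(Cs^2\omega_j),\qquad|s|\le c.
\ee

\medskip
\noindent\textbf{Step 7: conclusion.}
By Lemma~\ref{lem:layers}(b), $X_j$ depends only on those variables of $H$ and $H'$ that are at $\ell^\infty$ distance less than $2\ell$ from $\ell j$.
Given $G$ and $G'$, the $X_j$ with $j$ in one residue class modulo $4$ are therefore independent.
Apply the H\"older inequality to the $4^d$ residue classes, then \eqref{cell}, and then \eqref{coarse} with $\Lambda=\sum_j\omega_j$.
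If $\lambda^2N\le c$, we obtain
$$
\EE\exp\Big(4M\int hh'\Big)\le\EE\exp(C\lambda^2\Lambda)\le1+C\lambda^2N.
$$
In range I, $N=\ell^{bq-2d}$ and $\ell^b\le Cw$, so
$$
\lambda^2N\le CM^2\eta^4w^{q-2}=C\theta^4M^2w^{4\beta+q}=C\theta^4.
$$
In range II, $N=1$ and $\ell^d\le Cw^a$, so
$$
\lambda\le CM\eta^2w^{a-1}=C\theta^2Mw^{2\beta+a}=C\theta^2.
$$
In both ranges, \eqref{target} holds when $\theta$ is small.
\qed

\noindent\textsc{Proof of Theorem~\ref{theo:lower}.}
First let $\gamma$ be noncritical.
Let $\mathcal P$ be the finite family in Proposition~\ref{prop:background}(c), let $\epsilon=\min(\delta,1/(20q))$, and let $c_\delta=\theta_\epsilon$.
Since $\M(\eta)$ grows as $\eta$ decreases, we may assume $\eta=c_\delta M^{-\rho}$.
For large $M$, Theorem~\ref{theo:hide} gives a random measure $\mu_g$ for each $g\in\mathcal P$.
We have $\|F\|_{C^\gamma}\le2$, $|\nabla F|\le1$ and $1/6\le F\le1/3$.
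So the sets \eqref{twoclasses} are regular domains at distance at least $\eta$, and $\mu_g\in\M(\eta)$.

Call a labeling \emph{close to $g$} if, outside a subset of the slab of volume at most $3\delta$, it equals $1$ below the graph of $g$ and $2$ above it.
No labeling is close to two members of $\mathcal P$.
If a labeling has $\mu_g$-error at most $\delta$, then it is close to $g$, because $f\ge1$, $|F-g|\le\delta$ and $2\eta\le\delta$.

Consider a procedure that makes at most $n$ queries.
Once the sample and its internal randomness are fixed, it has at most $3^n$ possible outputs, one for each sequence of answers.
Let $\mathcal A_g$ be the event that one of these outputs is close to $g$.
This event depends only on the sample and the internal randomness, and at most $3^n$ of the events $\mathcal A_g$ occur together.
Hence, for a uniform sample from the slab, some $\mathcal A_g$ has probability at most $3^n/\#\mathcal P$.
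This is at most $1/4$ if $n\le c_0\delta^{-a}$, $\delta<c_0$, and $c_0$ is small.

By Theorem~\ref{theo:hide}, the same event has probability at most $1/4+\epsilon\le1/2$ when the sample comes from the random measure $\mu_g$.
So for some realization of $\mu_g$, the error exceeds $\delta$ with probability at least $1/2$.

Finally, let $\gamma$ be critical.
We keep the family $\mathcal P$, but apply Theorem~\ref{theo:hide} with a slightly larger $\gamma_1$ in place of $\gamma$.
We reduce $\epsilon$ by a constant factor so that the bound in $C^{\gamma_1}$ implies the one in $C^\gamma$.
The argument is otherwise unchanged, and $\rho$ is a continuous function of $\gamma$.
\qed

\section{Conclusions}

We have determined the smallest gap at which unlabeled data reduce classification to one query per class.
Except for Lipschitz classes in the plane, it is smaller than the spacing of the sample by a power of $M$.
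The analogy with signal separation proposed in \cite{CM} thus extends to super-resolution.
There are three ranges of boundary smoothness, each with its own optimal test.
For rough boundaries, the optimal test runs in nearly linear time.

Several questions remain.
We have not determined the logarithmic factors at the two critical values of $\gamma$.
In range II, our upper bound uses a single smooth density for all classes, and we do not know the limit when each class has its own.
We also do not know whether the limits in ranges II and III can always be attained in polynomial time.

\end{document}
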